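# Dimension-free degree bounds for the sum-of-squares chordal decomposition of polynomial matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial matrix inequality $P(x)\succeq 0$ is a family of scalar inequalities $y^{\mathsf T}P(x)y\ge 0$. We ask how far the degree of a clique-based sum-of-squares (SOS) certificate for $P$ must exceed the degree that suffices for each scalar inequality. First, for homogeneous matrices of degree $2d$ with chordal sparsity, we prove that the excess is $O(d\,\omega\Delta\,\kappa^4\log^4\Delta)$. Here $\omega$ is the size of the largest clique, $\Delta$ is the largest number of nonzero entries in a row, and $\kappa$ is a condition number. This bound does not depend on the number of variables, the matrix size, or the constraints on $x$. Second, we show that an excess of order $\Delta$ is necessary already for arrow matrices with bounded $\kappa$. Third, we deduce that quadratic matrices on a sphere or a ball have clique-based certificates whose degree is bounded in terms of $\Delta$ and $\kappa$ alone. A fixed level of the sparse hierarchy of Zheng and Fantuzzi therefore solves well-conditioned banded robust linear matrix inequalities with ellipsoidal uncertainty to a prescribed relative accuracy, in every dimension. The main tool is an SOS partition of unity, of degree polylogarithmic in $M$, that makes $M$ given polynomials almost constant with respect to an arbitrary pseudo-measure.

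## 1 Introduction

Robust analysis and design problems with polynomial data lead to convex programs of the form

$$
B^*:=\inf_{\lambda}\ b(\lambda)\quad\text{s.t.}\quad P(x,\lambda)\succeq0\quad\forall x\in\mathcal K. \tag{1.1}
$$

The cost $b$ is convex, the $m\times m$ symmetric matrix $P$ is affine in $\lambda$ and polynomial in $x\in\mathbb R^n$, and

$$
\mathcal K=\{x\in\mathbb R^n:\ g_1(x)\ge0,\dots,g_q(x)\ge0\}.
$$

Checking the constraint is NP-hard even if $P$ is affine in $x$ and $\mathcal K$ is a ball [1], so one usually replaces it with a sum-of-squares (SOS) certificate [2].

Zheng and Fantuzzi [3] showed that such certificates can respect chordal sparsity. Suppose that $P$ and the $g_j$ are homogeneous of even degree and that $P$ is positive definite on the nonempty set $\mathcal K\setminus\{0\}$. Their Theorem 2.5 gives an exponent $\nu$ for which

$$
\|x\|^{2\nu}P(x)=\sum_{k=1}^tE_{\mathcal C_k}^{\mathsf T}\Big(S_{0,k}(x)+\sum_{j=1}^qg_j(x)S_{j,k}(x)\Big)E_{\mathcal C_k}. \tag{1.2}
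$$

Here $\mathcal C_1,\dots,\mathcal C_t$ are the maximal cliques of the sparsity graph, $E_{\mathcal C_k}$ selects the coordinates in $\mathcal C_k$, and the $S_{j,k}$ are SOS matrices. If $P$ has degree $2d$, the associated semidefinite program (SDP) has blocks of size $|\mathcal C_k|\binom{n+d+\nu-1}{d+\nu}$. Sparsity thus replaces the factor $m$ by a clique size. For large $n$, however, the cost is governed by $\nu$.

This work asks whether sparsity also controls $\nu$. Some dependence on $\mathcal K$ is unavoidable, because (1.2) certifies each scalar inequality $y^{\mathsf T}P(x)y\ge0$. So let $\nu_0$ be an exponent that suffices for these scalar inequalities one at a time. *How much larger than $\nu_0$ must $\nu$ be?*

We prove that $\nu-\nu_0$ can be bounded independently of $n$, $m$ and $\mathcal K$ (Theorem 2.2). For fixed degree, clique size and condition number, the bound is $O(\Delta\log^4\Delta)$, where $\Delta$ is the largest number of nonzero entries in a row. This is optimal up to the logarithmic factor (Theorem 2.3). Small cliques make the blocks small, but it takes sparse rows to keep the degree low. For quadratic matrices on a sphere or a ball one has $\nu_0=0$, so the whole degree is dimension-free (Corollaries 2.1 and 2.2). Table 1 compares this case with earlier bounds.

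**Table 1.** Exponents $\nu$ that suffice for a matrix of quadratic forms with $I\preceq P(x)\preceq\kappa I$ on the unit sphere.

| Matrices | Exponent | Dimension in the bound | Source |
|---|---|---|---|
| General | $O(n\sqrt\kappa)$ | $n$ | Fang and Fawzi [4] |
| General (complex Hermitian analogue) | $\mathrm{poly}(m,\kappa)$ | $m$ | de Finetti theorems [5, 6] |
| Chordal, cliques of size at most $\omega$ | $O(\omega\Delta\kappa^4\log^4\Delta)$ | none | Corollary 2.1 |
| Half-bandwidth $w$ | $O(w^2\kappa^2\log^4(2w\kappa))$ | none | Corollary 2.1 |

Degree bounds were left open in [3]. The kernel method of Reznick [7] and of Fang and Fawzi [4] is insensitive to $m$. It has a better dependence on $\kappa$ than our bound, but needs a degree at least proportional to $n$. Bounds on general sets, such as Huang's for matrices [8] and the optimal scalar rates announced in [9], have constants that depend on the set and on the number of variables. The rates in [10] exploit sparse couplings between the variables $x_i$; see [11] for that kind of sparsity in matrix problems. Here, every entry of $P$ may depend on all variables.

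Our proof conditions a dual functional on an SOS partition of unity, as in rounding algorithms for SOS relaxations [12]. Conditioning on the entries of $P$ one by one would cost a degree proportional to their number. We reduce this cost to a polylogarithm using the pretty good measurement of quantum information theory [13] and its near-optimal mean-square error [14]. The idea of repeating this measurement to obtain small tail probabilities is due to Jeronimo, Huang and Liu [15], who used it for shadow tomography; see also [16]. In that setting the prior is a probability measure, and the measurement returns a point of its support. A functional that is only nonnegative on low-degree squares has no such points. The new ingredient that overcomes this is a recursive merging of partitions (Lemma 5.1). We then remove the dependence on $m$ by the IMS localization formula [17], applied to breadth-first layers as in Baker's method [18].

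Section 2 states the degree bounds. Section 3 applies them to problem (1.1), and Section 4 to correlatively sparse forms. The main proofs are in Section 5, and Section 6 lists open questions. Two auxiliary lemmas are proved in the appendices.

## 2 Degree bounds for chordal decompositions

### 2.1 Sparse matrices and their certificates

Let $\mathcal G$ be a graph on $\{1,\dots,m\}$, and write $i\sim j$ if $i=j$ or $\{i,j\}$ is an edge. A symmetric matrix has *sparsity graph* $\mathcal G$ if its $(i,j)$ entry vanishes whenever $i\not\sim j$. Other entries may vanish too. The graph is *chordal* if it has no induced cycle of length four or more. It then has $t\le m$ maximal cliques [19].

**Theorem 2.1** (Agler et al. [20]). *Every constant positive semidefinite matrix with chordal sparsity graph can be written as $\sum_kE_{\mathcal C_k}^{\mathsf T}S_kE_{\mathcal C_k}$ with $S_k\succeq0$.*

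We use four graph parameters:

- $\omega$ is the size of the largest clique;
- $\Delta=\max_i|\{j:i\sim j\}|$;
- $\rho$ is the spectral norm of the $0/1$ matrix with ones in the positions $i\sim j$;
- $\beta(R)$ is the largest number of vertices within distance $R$ of a vertex.

For a chordal graph,

$$
\rho\le\min\{\Delta,\,2\sqrt{\omega\Delta}\},\qquad \beta(R)\le\min\{m,\,\Delta^R\}. \tag{2.1}
$$

Only the bound $2\sqrt{\omega\Delta}$ needs comment. In a perfect elimination ordering [19], the upper triangle of the $0/1$ matrix has row sums at most $\omega$ and column sums at most $\Delta$. Its norm is therefore at most $\sqrt{\omega\Delta}$.

Let $g_1,\dots,g_q$ be forms of even degree, and set $g_0=1$. We write $\mathcal Q_s$ for the cone of forms $\sum_{j=0}^qg_j\sigma_j$, where each $\sigma_j$ is an SOS form of degree $2s-\deg g_j$, or zero if this number is negative. Likewise, $\mathcal S_s(\mathcal G)$ is the cone of right-hand sides of (1.2) in which each $S_{j,k}$ is a homogeneous SOS matrix of degree $2s-\deg g_j$. An SOS matrix is one of the form $H(x)^{\mathsf T}H(x)$ with $H$ polynomial.

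We measure a form $p$ of degree $2d$ by the smallest spectral norm of a Gram matrix,

$$
\|p\|_{\rm sp}:=\min\big\{\|Q\|:\ Q=Q^{\mathsf T},\ p(x)=(x^{\otimes d})^{\mathsf T}Q\,x^{\otimes d}\big\}.
$$

For $d=1$ this is the maximum of $|p|$ on the unit sphere. For every $d$ it is at most the Euclidean norm of the coefficients of $p$. All constants denoted by $C$ or hidden in $O(\cdot)$ are absolute.

### 2.2 Decomposition on semialgebraic sets

For $\kappa\ge1$, define

$$
\Gamma(\mathcal G,\kappa):=C_0\,\rho^2\kappa^2\log^4\!\big(2\kappa\,\beta(\lceil\pi\sqrt\kappa\,\rceil)\big),
$$

where $C_0$ is a sufficiently large absolute constant. If $\mathcal G$ is chordal and has an edge, (2.1) gives

$$
\Gamma(\mathcal G,\kappa)=O(\omega\Delta\,\kappa^4\log^4\Delta). \tag{2.2}
$$

**Theorem 2.2.** *Let $P(x)$ be a symmetric matrix of forms of degree $2d\ge2$ with chordal sparsity graph $\mathcal G$. Let $\kappa\ge1$ and an integer $\nu_0\ge0$ be such that, for every unit vector $y\in\mathbb R^m$,*

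$$
\|x\|^{2\nu_0}\big(y^{\mathsf T}P(x)y-\|x\|^{2d}\big)\in\mathcal Q_{d+\nu_0}, \tag{A1}
$$

$$
\|y^{\mathsf T}Py\|_{\rm sp}\le\kappa. \tag{A2}
$$

*Then $\|x\|^{2\nu}P\in\mathcal S_{d+\nu}(\mathcal G)$ for every integer $\nu\ge\nu_0+d\,\Gamma(\mathcal G,\kappa)$.*

The proof is in Section 5.3. The certificates in (A1) may depend on $y$ in any way. If $P$ is positive definite on the nonempty set $\mathcal K\setminus\{0\}$, then a positive multiple of $P$ satisfies both assumptions for some $\nu_0$ and $\kappa$, by [3, Theorem 2.5]. Theorem 2.2 converts any uniform bound for the scalar certificates into a bound for (1.2).

**Example 2.1.** Suppose that $P_{ij}=0$ for $|i-j|>w$, where $w\ge1$. The band graph is chordal, with $\rho\le2w+1$ and $\beta(R)\le2wR+1$. Hence $\Gamma=O(w^2\kappa^2\log^4(2w\kappa))$. For an $m\times m$ arrow matrix the graph is a star, so $\omega=2$, $\Delta=m$ and $\rho=1+\sqrt{m-1}$. Hence $\Gamma=O(\Delta\kappa^2\log^4(2\Delta\kappa))$. ∎

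Tridiagonal and arrow matrices have cliques of the same size, yet these two bounds are very different. The next result, proved in Section 5.4, shows that the difference is real.

**Theorem 2.3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $\Delta$. There are quadratic forms $g_1,\dots,g_q$ and a $\Delta\times\Delta$ arrow matrix $P$ of quadratic forms that satisfy (A1) and (A2) with $\nu_0=0$ and $\kappa=70$, but*

$$
\|x\|^{2\nu}P\notin\mathcal S_{1+\nu}(\mathcal G)\qquad\text{for all }\nu\le c\Delta .
$$

*This remains true if the star $\mathcal G$ is replaced by the complete graph, that is, if dense SOS matrices are allowed.*

### 2.3 Quadratic matrices on spheres and balls

A nonnegative quadratic form is SOS. Taking $q=0$, $d=1$ and $\nu_0=0$ in Theorem 2.2 therefore gives a dimension-free version of the sparse Reznick theorem [3, Theorem 2.3].

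**Corollary 2.1.** *Let $P$ be a symmetric matrix of quadratic forms with chordal sparsity graph $\mathcal G$, and suppose that $I\preceq P(x)\preceq\kappa I$ on the unit sphere. For every integer $\nu\ge\Gamma(\mathcal G,\kappa)$ there are SOS matrices $S_k$ with*

$$
\|x\|^{2\nu}P(x)=\sum_{k=1}^tE_{\mathcal C_k}^{\mathsf T}S_k(x)E_{\mathcal C_k}.
$$

On the ball we obtain a certificate without a multiplier, as in the sparse Putinar theorem [3, Theorem 2.4].

**Corollary 2.2.** *Let $P$ be a symmetric polynomial matrix of degree at most two with chordal sparsity graph $\mathcal G$, and suppose that $I\preceq P(x)\preceq\kappa I$ on the unit ball. For every integer $s\ge1+\Gamma(\mathcal G,3\kappa)$ there are SOS matrices $S_{0,k}$ and $S_{1,k}$, of degrees at most $2s$ and $2s-2$, with*

$$
P(x)=\sum_{k=1}^tE_{\mathcal C_k}^{\mathsf T}\Big(S_{0,k}(x)+(1-\|x\|^2)S_{1,k}(x)\Big)E_{\mathcal C_k}. \tag{2.3}
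$$

*Proof.* Introduce two scalar variables, write $\hat x=(x_0,x,z)$, and set

$$
\hat P(\hat x)=2x_0^2P(x/x_0),\qquad g(\hat x)=x_0^2-\|x\|^2-z^2 .
$$

Wherever $g\ge0$ we have $\hat P\succeq2x_0^2I\succeq\|\hat x\|^2I$. The S-lemma [21] says that, if the quadratic form $g$ is positive somewhere, any quadratic form that is nonnegative on $\{g\ge0\}$ is an SOS plus a nonnegative multiple of $g$. So $\hat P$ satisfies (A1) with $\nu_0=0$.

For a unit vector $y$, write $y^{\mathsf T}P(x)y=a_0+a^{\mathsf T}x+x^{\mathsf T}Ax$. Evaluation at $0$ and $\pm x$ gives $|a_0|\le\kappa$, $\|A\|\le\kappa$ and $\|a\|\le\kappa/2$. Thus $\hat P$ satisfies (A2) with $3\kappa$.

Apply Theorem 2.2 with $\nu=s-1$, and evaluate the certificate at $x_0=1$, $z=\pm\sqrt{1-\|x\|^2}$. There $g=0$ and $\|\hat x\|^2=2$. Each remaining SOS matrix is $H^{\mathsf T}H$ with $H=H_0(x)+zH_1(x)$, where $\deg H_0\le s$ and $\deg H_1\le s-1$. Its average over the two signs of $z$ is $H_0^{\mathsf T}H_0+(1-\|x\|^2)H_1^{\mathsf T}H_1$. After division by $2^s$, this proves (2.3) on the ball, and hence identically. □

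**Remark 2.1.** The matrices in Theorem 2.3 come with constraints, but some dependence on $\Delta$ is needed in Corollary 2.1 as well. Harrow, Natarajan and Wu [22, Corollary 4.9] prove a constant-factor gap for the $2\to4$ norm at every fixed SOS degree. That is, there is $\gamma>1$ such that every degree admits a vector $f(x)$ of quadratic forms with $\|f\|\le1$ on the sphere, and a pseudo-expectation on the sphere that gives $\|f\|^2$ a value of at least $\gamma^2$. Fix $1<\tau<\gamma$. The arrow matrix

$$
\begin{bmatrix}\tau\|x\|^2&f^{\mathsf T}\\ f&\tau\|x\|^2I\end{bmatrix}
$$

has condition number at most $(\tau+1)/(\tau-1)$ on the sphere. Its quadratic form at the vector $(\tau,-f)$ is $\tau(\tau^2-\|f\|^2)$, which has negative pseudo-expectation. So no single exponent works for all such matrices.

## 3 Convex optimization with sparse polynomial matrix inequalities

Consider problem (1.1) on the unit ball. Suppose that $P(x,\lambda)$ has degree at most two in $x$ and the same chordal sparsity graph $\mathcal G$ for all $\lambda$. After an affine change of variables, this covers robust linear matrix inequalities with ellipsoidal uncertainty. Let $B_s$ be the optimal value when the constraint is replaced by a representation (2.3) of degree $2s$. Under strict feasibility, $B_s\to B^*$ by [3, Theorem 3.1]. The convergence is in fact uniform in both dimensions.

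**Theorem 3.1.** *Let $\lambda^*$ be a minimizer of (1.1). Suppose that, for some $\lambda^0$ and all $x$ in the unit ball,*

$$
P(x,\lambda^*)\preceq\kappa I,\qquad I\preceq P(x,\lambda^0)\preceq\kappa I .
$$

*If $0<\varepsilon\le1$ and $s\ge1+\Gamma(\mathcal G,3\kappa/\varepsilon)$, then*

$$
B^*\le B_s\le B^*+\varepsilon\,\big(b(\lambda^0)-B^*\big).
$$

*Proof.* The first inequality holds because (2.3) implies feasibility. For the second, let $\lambda=(1-\varepsilon)\lambda^*+\varepsilon\lambda^0$. Then $\varepsilon I\preceq P(x,\lambda)\preceq\kappa I$ on the ball, so Corollary 2.2 applies to $\varepsilon^{-1}P(x,\lambda)$. Hence $B_s\le b(\lambda)$, and the convexity of $b$ gives the claim. □

The certificate uses at most $2m$ semidefinite blocks, each of size at most $\omega\binom{n+s}{s}$. For fixed $\Delta$ and $\kappa/\varepsilon$, its size is linear in $m$ and polynomial in $n$.

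**Example 3.1.** Let $A(x)$ be symmetric and tridiagonal, of degree at most two, with $\|A(x)\|\le1$ on the unit ball. Let $a^*$ be the minimum of its smallest eigenvalue there. The matrix $I+\varepsilon^{-1}(A-a^*I)$ satisfies Corollary 2.2 with $\kappa=1+2/\varepsilon$. So $2\times2$ SOS matrices of degree $O(\varepsilon^{-2}\log^4(2/\varepsilon))$ certify $A\succeq(a^*-\varepsilon)I$, whatever $m$ and $n$ are. ∎

## 4 Relation to correlatively sparse biquadratic forms

The correlative sparsity graph in $y$ of a biquadratic form $p(x,y)$ joins $i$ and $j$ when $y_iy_j$ divides a monomial of $p$ [23]. Writing $p=y^{\mathsf T}P(x)y$ and applying Corollary 2.1 makes the biquadratic case of [3, Corollary 4.2] effective.

**Corollary 4.1.** *Let $p(x,y)$ be a biquadratic form with chordal correlative sparsity graph $\mathcal G$ in $y$. Suppose that $1\le p\le\kappa$ when $\|x\|=\|y\|=1$. For every integer $\nu\ge\Gamma(\mathcal G,\kappa)$,*

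$$
\|x\|^{2\nu}p(x,y)=\sum_{k=1}^t\sigma_k(x,E_{\mathcal C_k}y)
$$

*with SOS forms $\sigma_k$ that are quadratic in their second argument.*

Each $\sigma_k$ involves all $n$ variables $x_i$. Bounds expressed through the number of variables in a clique, such as those in [10], are therefore not dimension-free in this situation.

## 5 Proofs

### 5.1 Pseudo-measures and partitions of unity

In Sections 5.1–5.3 we identify forms of even degree with their restrictions to the unit sphere, so that $\|x\|^2=1$. Let $\mathcal A_s$ be the space of forms of degree $2s$, and let $\Sigma_s\subset\mathcal A_s$ be the SOS cone. The sets $\mathcal A_s$, $\Sigma_s$, $\mathcal Q_s$ and $\mathcal S_s(\mathcal G)$ then increase with $s$, and the conclusion of Theorem 2.2 reads $P\in\mathcal S_{d+\nu}(\mathcal G)$. Since $\|x^{\otimes s}\|=1$,

$$
\|h\|_{\rm sp}\pm h\in\Sigma_s\qquad\text{for all }h\in\mathcal A_s. \tag{5.1}
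$$

A *pseudo-measure of order $s$* is a linear functional $\mu$ on $\mathcal A_s$ that is nonnegative on $\Sigma_s$. By (5.1), $\mu(1)=0$ implies $\mu=0$. We write $\mu'\le\mu$ if $\mu-\mu'$ is a pseudo-measure.

A *partition of order $s'$* is a finite family $\chi=(\chi_\alpha)$ in $\Sigma_{s'}$ with $\sum_\alpha\chi_\alpha=1$. If $s'\le s$, each cell $\chi_\alpha$ defines a pseudo-measure $\mu_\alpha(h):=\mu(\chi_\alpha h)$ of order $s-s'$. Cells with $\mu(\chi_\alpha)=0$ have $\mu_\alpha=0$ and are omitted from all sums. The conditional variance of $f$ is

$$
V_\mu(f\mid\chi):=\sum_\alpha\min_{c\in\mathbb R}\mu\big(\chi_\alpha(f-c)^2\big)=\mu(f^2)-\sum_\alpha\frac{\mu(\chi_\alpha f)^2}{\mu(\chi_\alpha)}. \tag{5.2}
$$

It does not increase when $\chi$ is replaced by the product $(\chi_\alpha\chi'_{\alpha'})$ with another partition.

Taking products adds the orders of the partitions. The next lemma avoids this growth by compressing each product back to the original order.

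**Lemma 5.1.** *Let $\mu$ be a pseudo-measure of order $4s$, and let $v=x^{\otimes s}$. Consider at most $2^\ell$ forms $f_i=v^{\mathsf T}F_iv$ with $F_i$ symmetric. There is a partition $\chi$ of order $s$ such that*

$$
V_\mu(f_i\mid\chi)\le(2\ell+2)\,\mu\big(v^{\mathsf T}F_i^2v-f_i^2\big)\qquad\text{for all }i .
$$

*Proof.* For $h\in\mathcal A_{2s}$, let $W_h=\mu(h\,vv^{\mathsf T})$, with $\mu$ applied entrywise, and let $W=W_1$. We have $W_h\succeq0$ for $h\in\Sigma_{2s}$. By (5.1), each $W_h$ lies between two multiples of $W$, so its range is contained in that of $W$. Negative powers of $W$ are taken on this range and extended by zero. Define

$$
Th:=v^{\mathsf T}W^{-1/2}W_hW^{-1/2}v\in\mathcal A_s,\qquad X_h:=W^{-1/4}W_hW^{-1/4}.
$$

For $h,h'\in\mathcal A_{2s}$, these definitions give

$$
T\Sigma_{2s}\subseteq\Sigma_s,\qquad\mu(Th)=\mu(h),\qquad\mu(h'\,Th)=\operatorname{tr}(X_hX_{h'})=\mu(h\,Th'). \tag{5.3}
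$$

Moreover, $T1=v^{\mathsf T}\Pi v$, where $\Pi$ projects onto the range of $W$. If $\chi$ is a partition of order $2s$, then the forms $T\chi_\alpha$ and the extra cell $v^{\mathsf T}(I-\Pi)v$ make up a partition $T\chi$ of order $s$. The extra cell has mass zero.

For $f\in\mathcal A_s$, set $D(f):=\mu(f^2)-\mu(f\,Tf)$. The first two steps adapt the mean-square analysis of the pretty good measurement [14] to pseudo-measures.

*Step 1: if $f=v^{\mathsf T}Fv$, then $D(f)\le\mu(v^{\mathsf T}F^2v-f^2)$.* Let $Y=W^{1/4}FW^{1/4}$. Then

$$
\operatorname{tr}(X_fY)=\operatorname{tr}(W_fF)=\mu(f^2),\qquad\operatorname{tr}(Y^2)=\operatorname{tr}\big((W^{1/2}F)^2\big)\le\operatorname{tr}(WF^2).
$$

Expanding $\operatorname{tr}\big((X_f-Y)^2\big)\ge0$ gives $\mu(f\,Tf)\ge2\mu(f^2)-\operatorname{tr}(WF^2)$, which is the claim.

*Step 2: every $f\in\mathcal A_s$ admits a partition of order $s$ with $V_\mu(f\mid\chi)\le2D(f)$.* Take the spectral decomposition

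$$
G:=W^{-1/2}W_fW^{-1/2}=\sum_\alpha c_\alpha\Pi_\alpha,\qquad\sum_\alpha\Pi_\alpha=I,
$$

and let $\chi_\alpha=v^{\mathsf T}\Pi_\alpha v$. Then

$$
\sum_\alpha\mu\big(\chi_\alpha(f-c_\alpha)^2\big)=\mu(f^2)-2\mu(f\,Tf)+\operatorname{tr}(WG^2).
$$

The matrix $\left[\begin{smallmatrix}W&W_f\\W_f&W_{f^2}\end{smallmatrix}\right]$ is positive semidefinite, because $(a^{\mathsf T}v+f\,a'^{\mathsf T}v)^2\in\Sigma_{3s}$ for all vectors $a,a'$. Its Schur complement gives

$$
\operatorname{tr}(WG^2)=\operatorname{tr}(W_fW^{-1}W_f)\le\operatorname{tr}W_{f^2}=\mu(f^2),
$$

and the claim follows.

In particular, $D\ge0$. Consider $\mathcal A_s$ modulo null vectors, with the inner product $\mu(ff')$. By (5.3), $T$ induces a self-adjoint operator on this space, and its eigenvalues lie in $[0,1]$. Since $\theta^2(1-\theta)\le1-\theta$ and $1-\theta^2\le2(1-\theta)$ for $\theta\in[0,1]$,

$$
D(Tf)\le D(f),\qquad\mu(f^2)-\mu\big((Tf)^2\big)\le2D(f). \tag{5.4}
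$$

*Step 3: any $2^\ell$ forms $f_i\in\mathcal A_s$ admit a partition of order $s$ with $V_\mu(f_i\mid\chi)\le(2\ell+2)D(f_i)$.* The case $\ell=0$ is Step 2. For $\ell\ge1$, split the forms $Tf_i$ into two halves and apply the induction hypothesis to each half. The product $\chi$ of the two resulting partitions has order $2s$ and satisfies

$$
V_\mu(Tf_i\mid\chi)\le2\ell\,D(Tf_i)\qquad\text{for all }i.
$$

By (5.2), (5.3) and (5.4),

$$
\begin{aligned}
V_\mu(f_i\mid T\chi)&=\mu(f_i^2)-\sum_\alpha\frac{\mu(\chi_\alpha\,Tf_i)^2}{\mu(\chi_\alpha)}\\
&=V_\mu(Tf_i\mid\chi)+\mu(f_i^2)-\mu\big((Tf_i)^2\big)\le(2\ell+2)D(f_i).
\end{aligned}
$$

The partition $T\chi$ has order $s$, which completes the induction. Steps 1 and 3 prove the lemma. □

Lemma 5.1 controls an average with respect to $\mu$. We will also need to control parts of $\mu$ whose mass is very small.

**Proposition 5.1.** *Given integers $d,M\ge1$ and $\varepsilon,\eta\in(0,1]$, there is an integer $N$ with*

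$$
2d\le N\le C\,d\,\varepsilon^{-2}\log^4\frac{2M}{\varepsilon\eta}
$$

*for which the following holds. Let $p_1,\dots,p_M\in\mathcal A_d$ satisfy $\|p_i\|_{\rm sp}\le1$, and let $\mu$ be a pseudo-measure of order $2N$ with $\mu(1)=1$. Then there is a partition $\chi$ of order $N$ such that*

$$
\sum_\alpha\mu'\big(\chi_\alpha(p_i-\bar p_{i,\alpha})^2\big)\le\varepsilon^2\mu'(1)+\eta,\qquad\bar p_{i,\alpha}:=\frac{\mu(\chi_\alpha p_i)}{\mu(\chi_\alpha)}, \tag{5.5}
$$

*for every $i$ and every pseudo-measure $\mu'\le\mu$ of order $2N$.*

### 5.2 Proof of Proposition 5.1

We apply Lemma 5.1 repeatedly to smoothed threshold functions of the $p_i$. For $\varphi:[0,1]\to\mathbb R$, let

$$
(B_k\varphi)(u)=\sum_{a=0}^k\varphi(a/k)\binom ka u^a(1-u)^{k-a}
$$

be its Bernstein polynomial. The next estimate is proved in Appendix A.

**Lemma 5.2.** *Let $\varphi:[0,1]\to(0,1]$ have a $\Lambda$-Lipschitz logarithm, and let $k\ge8\Lambda^2$. Then, on $[0,1]$,*

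$$
\tfrac12\varphi\le B_k\varphi\le\min\{1,\tfrac32\varphi\},\qquad B_k(\varphi^2)-(B_k\varphi)^2\le\frac{8\Lambda^2}{k}(B_k\varphi)^2 .
$$

Fix the parameters

$$
J=\lceil4/\varepsilon\rceil,\qquad r=\lceil\log_2(768J/\eta)\rceil,\qquad\ell=\lceil\log_2(2MJ)\rceil,
$$

$$
\Lambda=rJ,\qquad k=576(\ell+1)\Lambda^2,\qquad N=rdk.
$$

Then $N=576\,d(\ell+1)r^3J^2$ obeys the stated bounds.

*Reduction to one variable.* Let $u=(1+p_i)/2$. It has a Gram matrix $U$ with $0\preceq U\preceq I$, so $u$ and $1-u$ lie in $\Sigma_d$. By the Markov–Lukács theorem [24, Theorem 1.21.1], a polynomial of degree at most $2k$ that is nonnegative on $[0,1]$ equals $\sigma_0(u)+u(1-u)\sigma_1(u)$, where $\sigma_0$ and $\sigma_1$ are SOS of degrees at most $2k$ and $2k-2$. Its composition with our form $u$ therefore lies in $\Sigma_{2dk}$.

It follows that any pseudo-measure of order $2dk$ respects all inequalities on $[0,1]$ between polynomials in $u$ of degree at most $2k$. By duality and the compactness of $[0,1]$, it acts on these polynomials as integration against a nonnegative measure on $[0,1]$.

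*Threshold functions.* For $j=1,\dots,J$, let

$$
\varphi_j(u)=\min\{1,e^{\Lambda(u-j/J)}\},\qquad\psi_j(u)=\min\{1,e^{\Lambda((j-1)/J-u)}\},
$$

and define $f_j=(B_k\varphi_j)(u)$ and $h_j=(B_k\psi_j)(u)$ in $\mathcal A_{dk}$. We suppress their dependence on $i$. There are $2MJ\le2^\ell$ such forms in total. Since $\varphi_j\psi_j\le e^{-r}$, Lemma 5.2 gives

$$
0\le f_j,h_j\le1,\qquad0\le f_jh_j\le\tau:=\tfrac94e^{-r}\qquad\text{for }u\in[0,1]. \tag{5.6}
$$

For $a=0,\dots,k$, let $U_a$ be the sum of all $k$-fold tensor products with $a$ factors $U$ and $k-a$ factors $I-U$. Then $U_a\succeq0$ and $\sum_aU_a=I$. With $v=x^{\otimes dk}$, we also have $v^{\mathsf T}U_av=\binom kau^a(1-u)^{k-a}$. Thus $f_j=v^{\mathsf T}Fv$ for $F=\sum_a\varphi_j(a/k)U_a$, and

$$
\sum_a\varphi_j(a/k)^2U_a-F^2=\sum_a\big(\varphi_j(a/k)I-F\big)U_a\big(\varphi_j(a/k)I-F\big)\succeq0 .
$$

Let $\tilde\mu$ be any pseudo-measure of order $4dk$. The last inequality and Lemma 5.2 yield

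$$
\tilde\mu(v^{\mathsf T}F^2v-f_j^2)\le\frac{8\Lambda^2}{k}\,\tilde\mu(f_j^2).
$$

The same argument applies to $h_j$. By Lemma 5.1 and the choice of $k$, there is a single partition $\tilde\chi$ of order $dk$ such that, for all $i$ and $j$,

$$
V_{\tilde\mu}(f_j\mid\tilde\chi)\le\tfrac1{36}\tilde\mu(f_j^2),\qquad V_{\tilde\mu}(h_j\mid\tilde\chi)\le\tfrac1{36}\tilde\mu(h_j^2). \tag{5.7}
$$

*A contracting potential.* Define

$$
\Phi_j(\tilde\mu):=\sqrt{\tilde\mu(f_j^2)\,\tilde\mu(h_j^2)}.
$$

By (5.6), $\Phi_j(\tilde\mu)\le\tilde\mu(1)$. We claim that the partition in (5.7) satisfies

$$
\sum_\alpha\Phi_j(\tilde\mu_\alpha)\le\tau\,\tilde\mu(1)+\tfrac12\Phi_j(\tilde\mu). \tag{5.8}
$$

In the semi-inner product defined by $\tilde\mu_\alpha$, write $f_j=\bar f+f'$ and $h_j=\bar h+h'$, where $\bar f,\bar h$ are constants and $f',h'$ are orthogonal to constants. Then

$$
\|\bar f\|\|\bar h\|=|\langle\bar f,\bar h\rangle|\le|\langle f_j,h_j\rangle|+\|f'\|\|h'\|.
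$$

Consequently,

$$
\begin{aligned}
\|f_j\|\|h_j\|&\le\|\bar f\|\|\bar h\|+\|f_j\|\|h'\|+\|f'\|\|h_j\|\\
&\le\tau\,\tilde\mu_\alpha(1)+\|f_j\|\|h'\|+2\|f'\|\|h_j\|,
\end{aligned}
$$

where we used (5.6). Sum over $\alpha$. By the Cauchy–Schwarz inequality and (5.7), the last two terms contribute at most $\frac16\Phi_j(\tilde\mu)$ and $\frac26\Phi_j(\tilde\mu)$. This proves (5.8).

Start from the trivial partition and perform $r$ rounds of refinement. In each round, multiply every current cell $\chi_\alpha$ by the partition (5.7) for $\tilde\mu=\mu_\alpha$. This is allowed because $\mu_\alpha$ has order at least $2N-(r-1)dk\ge4dk$. The final partition $\chi$ has order $N$, and (5.8) gives

$$
\sum_\alpha\Phi_j(\mu_\alpha)\le2\tau+2^{-r}\le6\cdot2^{-r}\qquad\text{for all }i,j. \tag{5.9}
$$

*Conclusion.* Suppose that $a,a'\in[0,1]$ and $a-a'\ge2/J$. Then some $j$ satisfies $a'\le(j-1)/J<j/J\le a$, so $\varphi_j(a)=\psi_j(a')=1$. Regard $f_j$ and $h_j$ as univariate polynomials. Since $2/J\le\varepsilon/2$, Lemma 5.2 shows that for all $a,a'\in[0,1]$,

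$$
(a-a')^2\le\frac{\varepsilon^2}4+16\sum_{j=1}^J\Big(f_j(a)^2h_j(a')^2+h_j(a)^2f_j(a')^2\Big).
$$

Integrate in $a$ against a measure representing $\mu'_\alpha$, and in $a'$ against a probability measure representing $\mu_\alpha/\mu_\alpha(1)$. Let $\bar u_\alpha$ be the mean of the latter. Jensen's inequality and $\mu'\le\mu$ give

$$
\begin{aligned}
\mu'_\alpha\big((u-\bar u_\alpha)^2\big)&\le\frac{\varepsilon^2}4\mu'_\alpha(1)+32\sum_j\frac{\Phi_j(\mu_\alpha)^2}{\mu_\alpha(1)}\\
&\le\frac{\varepsilon^2}4\mu'_\alpha(1)+32\sum_j\Phi_j(\mu_\alpha).
\end{aligned}
$$

Finally, $p_i-\bar p_{i,\alpha}=2(u-\bar u_\alpha)$. Summing over $\alpha$ and using (5.9), we bound the left-hand side of (5.5) by

$$
\varepsilon^2\mu'(1)+768J\,2^{-r}\le\varepsilon^2\mu'(1)+\eta .\qquad\square
$$

### 5.3 Proof of Theorem 2.2

We first prove a bound that depends logarithmically on $m$, and then apply it to small principal submatrices.

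**Step 1: the conclusion holds whenever**

$$
\nu\ge\nu_0+C\,d\,\rho^2\kappa^2\log^4(2m\kappa). \tag{5.10}
$$

Assumption (A2) with $y=e_i$ and $y=(e_i\pm e_j)/\sqrt2$ gives $\|P_{ij}\|_{\rm sp}\le\kappa$ for all $i,j$. Let $N$ be the integer in Proposition 5.1 for

$$
M=m^2,\qquad\varepsilon=\frac1{2\rho\kappa},\qquad\eta=\frac{\varepsilon^2}m .
$$

Since $\rho\le m$, condition (5.10) with a large enough $C$ implies $\nu\ge\nu_0+2N$. Put $s=d+\nu$.

Suppose that $P\notin\mathcal S_s(\mathcal G)$. Work in the space of symmetric matrices with sparsity graph $\mathcal G$ and entries in $\mathcal A_s$. By separation, there is a nonzero linear functional $L$ on this space with $L\ge0$ on $\mathcal S_s(\mathcal G)$ and $L(P)\le0$. Write

$$
L(X)=\sum_{i\sim j}\mu_{ij}(X_{ij}),\qquad\mu_{ij}=\mu_{ji},
$$

where the sum runs over ordered pairs.

If $i\sim j$ and $a,a'$ are forms of degree $s$, then $(ae_i+a'e_j)(ae_i+a'e_j)^{\mathsf T}$ is an SOS matrix supported on a clique. Hence

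$$
\mu_{ii}(a^2)+2\mu_{ij}(aa')+\mu_{jj}(a'^2)\ge0. \tag{5.11}
$$

So each $\mu_{ii}$ is a pseudo-measure, and $\mu_{ii}\le\mu:=\sum_j\mu_{jj}$. If $\mu(1)=0$, then all $\mu_{ii}$ vanish and (5.11) forces $L=0$. We may therefore normalize $\mu(1)=1$. Inequality (5.11) also implies

$$
\mu_{ij}(\sigma h)^2\le\mu_{ii}(\sigma h^2)\,\mu_{jj}(\sigma)\qquad\text{for }\sigma\in\Sigma_N,\ h\in\mathcal A_d. \tag{5.12}
$$

Apply Proposition 5.1 to $\mu$ and the forms $P_{ij}/\kappa$. By (5.12), cells of mass zero do not contribute to $L(P)$. For each other cell, define the constant matrix

$$
\bar P_\alpha:=\frac{\mu(\chi_\alpha P)}{\mu(\chi_\alpha)}.
$$

It has sparsity graph $\mathcal G$. For every unit vector $y$, (A1) gives $\chi_\alpha(y^{\mathsf T}Py-1)\in\mathcal Q_s$. Also, $\mu(p)=L(pI)\ge0$ for $p\in\mathcal Q_s$. It follows that $\bar P_\alpha\succeq I$.

By Theorem 2.1, $\chi_\alpha(\bar P_\alpha-I)\in\mathcal S_s(\mathcal G)$. Therefore

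$$
\sum_\alpha L(\chi_\alpha\bar P_\alpha)\ge\sum_\alpha\mu(\chi_\alpha)=1. \tag{5.13}
$$

Let $m_i=\mu_{ii}(1)$, so that $\sum_im_i=1$. Use (5.12), the Cauchy–Schwarz inequality in $\alpha$, and (5.5) with $\mu'=\mu_{ii}$. This gives

$$
\Big|\sum_\alpha\mu_{ij}\big(\chi_\alpha(P-\bar P_\alpha)_{ij}\big)\Big|\le\kappa\sqrt{\varepsilon^2m_i+\eta}\,\sqrt{m_j}.
$$

Summing over $i\sim j$ and using the definition of $\rho$, we obtain

$$
\Big|L(P)-\sum_\alpha L(\chi_\alpha\bar P_\alpha)\Big|\le\kappa\rho\sqrt{\varepsilon^2+m\eta}=\frac1{\sqrt2}.
$$

Together with (5.13), this contradicts $L(P)\le0$.

**Step 2: localization.** We may assume that $\mathcal G$ is connected. Fix a root, and let $\delta_i$ be the distance of vertex $i$ from it. The following fact is proved in Appendix B.

**Lemma 5.3.** *Let $\mathcal G$ be connected and chordal, and let $a$ and $R\ge2$ be integers. Each connected component of the subgraph induced by $\{i:a<\delta_i<a+R\}$ has at most $\beta(R)$ vertices.*

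Take $R=\lceil\pi\sqrt\kappa\,\rceil$. Set $w(j)=\sqrt{2/R}\,\sin(\pi j/R)$ for integers $0<j<R$, and $w(j)=0$ for all other integers. Then

$$
\sum_jw(j)^2=1,\qquad c:=\sum_jw(j)w(j+1)=\cos\frac\pi R\ge1-\frac1{2\kappa}.
$$

Hence $\theta:=\frac12(c^{-1}-1)$ lies in $[0,1/(2\kappa)]$. Define

$$
D_a=\operatorname{Diag}\big(w(\delta_i-a)\big),\qquad Z=\operatorname{Diag}\big((-1)^{\delta_i}\big),\qquad\tilde P=(1+\theta)P-\theta ZPZ .
$$

If $i\sim j$, then $|\delta_i-\delta_j|\le1$. We have $\tilde P_{ij}=P_{ij}$ when $\delta_i=\delta_j$, and $\tilde P_{ij}=P_{ij}/c$ when $|\delta_i-\delta_j|=1$. Comparing entries gives

$$
P=\sum_{a\in\mathbb Z}D_a\tilde PD_a. \tag{5.14}
$$

For a unit vector $y$,

$$
y^{\mathsf T}\tilde Py-\tfrac12=(1+\theta)(y^{\mathsf T}Py-1)+\theta\big(\kappa-(Zy)^{\mathsf T}P(Zy)\big)+\big(\tfrac12+\theta-\theta\kappa\big).
$$

The three terms on the right lie in $\mathcal Q_{d+\nu_0}$: the first by (A1), the second by (A2) and (5.1), and the third because it is a nonnegative constant. Also, $\|2y^{\mathsf T}\tilde Py\|_{\rm sp}\le2(1+2\theta)\kappa\le4\kappa$. So $2\tilde P$ and all its principal submatrices satisfy (A1) with $\nu_0$ and (A2) with $4\kappa$.

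Each matrix $D_a\tilde PD_a$ is block diagonal, and its nonzero blocks are indexed by the components in Lemma 5.3. The graph of such a component is chordal and has at most $\beta(R)$ vertices. Its parameter $\rho$ is no larger than that of $\mathcal G$, and each of its cliques lies in a maximal clique of $\mathcal G$.

If $C_0$ is large enough and $\nu\ge\nu_0+d\,\Gamma(\mathcal G,\kappa)$, Step 1 applies to the corresponding principal submatrix of $2\tilde P$. Congruence by a constant diagonal matrix preserves clique-based certificates. Every term of (5.14) therefore lies in $\mathcal S_{d+\nu}(\mathcal G)$, and so does $P$. □

### 5.4 Proof of Theorem 2.3

We use the following known result on systems of parity equations.

**Theorem 5.1** (Grigoriev [25], Schoenebeck [26]). *There is $c_1>0$ such that, for all large $h$, some system of equations $\xi_i\xi_j\xi_k=c_e\in\{\pm1\}$ in variables $\xi_1,\dots,\xi_h$, each involving three distinct variables, has these properties.*

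1. *Every $\xi\in\{\pm1\}^h$ violates at least a quarter of the equations.*
2. *There is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $c_1h$ with $\tilde{\mathbb E}\,1=1$. Within this degree, it is nonnegative on squares and vanishes on multiples of the polynomials $\xi_i^2-1$ and $\xi_i\xi_j\xi_k-c_e$.*

Take $h=\Delta-1$, and let $M$ be the number of equations. Our variables are $x=(x_0,z)$, with one coordinate $z_{e,i}$ for each occurrence of a variable $i$ in an equation $e$. Write $\zeta_{e,i}=\sqrt{3M}\,z_{e,i}$. The constraints $g_j$ are the quadratic forms

$$
\pm(\zeta_{e,i}^2-x_0^2),\qquad\pm(\zeta_{e,i}\zeta_{e,j}-c_e\,x_0\zeta_{e,k}), \tag{5.15}
$$

for every equation $e$ and every ordering $(i,j,k)$ of its variables. The slice $\mathcal K\cap\{x_0=1\}$ is a product of four-point sets: each $\zeta_e\in\{\pm1\}^3$ solves its own equation.

We write $\equiv$ for equality modulo the linear span of (5.15). This span is contained in $\mathcal Q_1$, and $\|x\|^2\equiv2x_0^2$.

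Let $n_i$ be the number of occurrences of variable $i$. Define $(Bz)_i=n_i^{-1/2}\sum_{e\ni i}z_{e,i}$, with a zero row if $n_i=0$. Then $\|B\|\le1$. Our arrow matrix is

$$
P(x)=\begin{bmatrix}46\,x_0^2&48\,x_0(Bz)^{\mathsf T}\\48\,x_0Bz&46\,x_0^2\,I_h\end{bmatrix}.
$$

For a unit vector $y=(y_0,y')$,

$$
y^{\mathsf T}Py=46x_0^2+96\,y_0\,x_0\,y'^{\mathsf T}Bz .
$$

Since $|y_0|\|y'\|\le\frac12$, assumption (A2) holds with $\kappa=46+24=70$.

*Verification of (A1).* Fix a point of $\mathcal K$ with $x_0=1$. Give each $\xi_i$ the majority sign among its copies $\zeta_{e,i}$, and let $w_i$ be the number of copies that disagree with it. Every violated equation contains a disagreeing copy, so $\sum_iw_i\ge M/4$. Hence

$$
\|Bz\|^2=\frac1{3M}\sum_{i:\,n_i>0}\frac{(n_i-2w_i)^2}{n_i}\le\frac1{3M}\sum_i(n_i-2w_i)\le\frac56<\Big(\frac{11}{12}\Big)^2 .
$$

Now $y^{\mathsf T}Py-\|x\|^2\equiv x_0\,l(x)$, where $l=44x_0+96y_0\,y'^{\mathsf T}Bz$. On the slice, $l\ge44-48\|Bz\|>0$. Since the slice is a product, we can distribute the constant term and write $l=\sum_el_e(x_0,\zeta_e)$, with each linear form $l_e$ nonnegative at its four points $(1,a)$.

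For each solution $a\in\{\pm1\}^3$ of equation $e$, let $\phi_a=\frac14(x_0+a^{\mathsf T}\zeta_e)$. Distinct solutions have inner product $-1$. So $\phi_a$ equals one at $(1,a)$ and zero at the other three points, which gives $l_e=\sum_al_e(1,a)\phi_a$. Expanding the square and using (5.15) with $a_ia_j=c_ea_k$ gives $\phi_a^2\equiv x_0\phi_a$. Therefore

$$
x_0\,l_e\equiv\sum_al_e(1,a)\,\phi_a^2,
$$

and (A1) holds with $\nu_0=0$.

*Nonexistence of low-degree certificates.* Suppose that $\|x\|^{2\nu}P=S_0+\sum_jg_jS_j$, with SOS matrices $S_j$ and all terms of degree $2\nu+2$. Suppose also that $2\nu+6\le c_1h$.

Substitute $x_0=1$ and $\zeta_{e,i}=\xi_i$. Evaluate the quadratic forms of both sides at the polynomial vector $(1,-Bz)$, and apply $\tilde{\mathbb E}$. The term with $S_0$ is nonnegative. The constraint terms vanish, because

$$
\xi_i\xi_j-c_e\xi_k=\xi_k(\xi_i\xi_j\xi_k-c_e)-\xi_i\xi_j(\xi_k^2-1).
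$$

Modulo the polynomials $\xi_i^2-1$, we have $\|x\|^2=2$ and $\|Bz\|^2=1$. So the left-hand side has the value $2^\nu(46+46-96)<0$, a contradiction. Thus $2\nu+6>c_1(\Delta-1)$, which proves the theorem. □

## 6 Conclusion

We have shown that chordal sparsity limits the degree of SOS certificates as well as their block size. The extra degree needed to pass from scalar certificates to a clique-based matrix certificate does not depend on the number of variables, the matrix size or the constraints (Theorem 2.2). For fixed degree, clique size and condition number it is $O(\Delta\log^4\Delta)$, and arrow matrices can require order $\Delta$ (Theorem 2.3). For quadratic matrices on a ball, the sparse hierarchy therefore converges uniformly in both dimensions (Theorem 3.1).

Several quantitative questions remain open. We do not claim that the powers of $\kappa$ and of the logarithm, or the factor $\omega$, are optimal in (2.2). The constants in our proof are far too large to guide the choice of a relaxation order in practice. The linear lower bound uses constraints, and on the whole sphere we have shown only that the exponent is unbounded in $\Delta$. Finally, Step 1 of Section 5.3 applies to nonchordal graphs if dense SOS matrices are allowed. We do not know whether its factor $\log^4(2m\kappa)$ can be made independent of $m$ for all graphs of bounded degree.

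## Appendix A. Proof of Lemma 5.2

Let $\bar\xi$ be the mean of $k$ independent Bernoulli variables with parameter $u$, so that $(B_k\varphi)(u)=\mathbb E\,\varphi(\bar\xi)$. Put $Y=\Lambda(\bar\xi-u)$. The Lipschitz assumption gives

$$
\Big|\frac{\varphi(\bar\xi)}{\varphi(u)}-1\Big|\le e^{|Y|}-1\le|e^Y-e^{-Y}| .
$$

By Hoeffding's lemma, $\mathbb E\,e^{\pm2Y}\le e^{\Lambda^2/(2k)}$. Therefore

$$
\mathbb E\big(\varphi(\bar\xi)-\varphi(u)\big)^2\le2\big(e^{\Lambda^2/(2k)}-1\big)\varphi(u)^2\le\frac{2\Lambda^2}k\varphi(u)^2\le\frac14\varphi(u)^2 .
$$

It follows that $|B_k\varphi-\varphi|\le\varphi/2$, and $B_k\varphi\le1$ is clear. The variance of $\varphi(\bar\xi)$ is $B_k(\varphi^2)-(B_k\varphi)^2$. It is at most $(2\Lambda^2/k)\varphi^2\le(8\Lambda^2/k)(B_k\varphi)^2$. □

## Appendix B. Proof of Lemma 5.3

The argument uses a standard property of the layers of a chordal graph; compare [27]. If $a<0$, all the vertices in question are within distance $R$ of the root.

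Let $a\ge0$. The given component lies in a connected component $H$ of the subgraph induced by $\{i:\delta_i>a\}$. Let $K$ be the set of vertices outside $H$ that have a neighbour in $H$. Every vertex of $K$ has $\delta_i=a$.

We claim that $K$ is a clique. Otherwise it contains two nonadjacent vertices, and then $a\ge1$. Join them by a shortest path with interior in $H$, and by a shortest path with interior in the connected set $\{i:\delta_i<a\}$. No edge joins the two interiors. The paths therefore form an induced cycle of length at least four, which contradicts chordality.

From any vertex of the given component, a shortest path to the root reaches $K$ in at most $R-1$ steps. So the whole component is within distance $R$ of any fixed vertex of $K$. □
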